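# HOPE for Every Hankel Spectrum: Real State Space Models with Fixed Poles

Claude

*Autonomous unpublished manuscript*

## Abstract

The HOPE parameterization of state-space models fixes all poles of a linear, time-invariant system and trains its Markov parameters. Its motivation is that Hankel singular values measure expressiveness. We ask which lists of Hankel singular values remain available once the poles are fixed. Over the complex numbers all of them do, but a layer that maps real signals to real signals is a real system. We prove that real systems with fixed poles attain every list if and only if all the poles are real. In particular, real HOPE systems, or equivalently real triangular Toeplitz matrices, can have arbitrary singular values. More generally, if the smallest damping ratio of the poles is $\zeta$, then every list with $(1-\zeta)\sigma_1\le(1+\zeta)\sigma_n$ is attained, and this threshold is optimal in every even dimension. We also prove a sharp inequality between damping ratios and singular value gaps, and we determine the lists that are compatible with every set of poles. Landau's theorem on the spectra of real symmetric Toeplitz matrices is a limiting case of our existence theorem.

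## 1 Introduction

A state-space model (SSM) processes a sequence with a collection of linear, time-invariant (LTI) systems

$$
\mathbf x'(t)=\mathbf A\mathbf x(t)+\mathbf B\mathbf u(t),\qquad \mathbf y(t)=\mathbf C\mathbf x(t)+\mathbf D\mathbf u(t).
$$

We consider systems with one input, one output and $n$ states. Yu, Mahoney and Erichson [14] argue that the Hankel singular values $\sigma_1\ge\dots\ge\sigma_n$ of these systems predict how well the model learns. They propose the HOPE parameterization, which replaces $(\mathbf A,\mathbf B,\mathbf C)$ by a vector $\mathbf h$ and the Hankel matrix

$$
\overline{\mathbf H}_{ij}=\mathbf 1_{\{i+j<n\}}\,\mathbf h_{i+j},\qquad 0\le i,j<n. \tag{1}
$$

They show that a random $\mathbf h$ gives slowly decaying singular values.

However, a general system has $2n$ degrees of freedom apart from $\mathbf D$, and HOPE keeps only $n$ of them, because it places every pole at $-1$. This could exclude some patterns of Hankel singular values. The same concern applies to any SSM whose matrix $\mathbf A$ is frozen.

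The field of scalars matters here. The vector $\mathbf h$ is complex in [14], but Algorithm 1 of that paper receives a real input and returns the real part of the output. The layer therefore depends only on $\operatorname{Re}\mathbf h$. Likewise, taking the real part of the output of an S4D system [7] gives a real system with conjugate pairs of poles. So we must reach $n$ prescribed singular values with exactly $n$ real parameters.

We find that the answer is governed by the damping ratios of the poles. Real poles impose no restriction, wherever they lie and however often they repeat. Any non-real pole imposes one.

**Related Work.** When the poles are free, every list of Hankel singular values occurs. This follows from Ober's balanced canonical form [12]. Much finer inverse spectral theorems are due to Megretskii, Peller and Treil [11] and to Gérard and Grellier [5], but they do not prescribe the poles. The influence of the poles on singular value decay is studied in [1, 2]. It is classical that very lightly damped modes produce nearly equal pairs of Hankel singular values [9].

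The closest result is in a recent preprint of Wunderlich [13, Theorems 3.7.10 and 3.7.18]. It prescribes the whole list for an arbitrary fixed denominator, using complex coefficients. That preprint notes that its construction need not give a real matrix. It also records that the triangular Toeplitz problem had been posed earlier and studied numerically. We treat the real problem, where the unrestricted statement is false. Our proofs do not use the complex theorem.

Our existence proof borrows a strategy from Landau [10], who built on Delsarte and Genin [3]: compute a degree on a class of matrices whose nested submatrices have alternating spectra. Here the submatrices are replaced by systems from which poles have been removed one at a time. These systems are linked by a bilinear identity of the kind introduced by Hirota [8]. Removing half of a conjugate pair leads outside the real systems, and this step needs a different argument.

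**Contributions.**

1. We prove an inequality between damping ratios and gaps of Hankel singular values, and show that equality is attained for every list of distinct positive values (Theorem 1). We also determine the lists that every set of poles can attain (Theorem 2).
2. We prove an existence theorem for real systems with arbitrary fixed poles, with a threshold that is optimal in even dimensions (Theorem 3). Hence a set of poles attains every list exactly when it is real, and HOPE attains every list (Corollaries 1 and 2).
3. We deduce an extension of Landau's theorem to all finite-dimensional real model spaces (Corollary 3).

## 2 Preliminaries

A *denominator* is a real polynomial

$$
\chi(s)=\prod_{i=1}^n(s+p_i),\qquad \operatorname{Re}p_i>0.
$$

The poles are the numbers $-p_i$, and they may repeat. Their *damping ratios* are $\zeta_i=\operatorname{Re}p_i/|p_i|$, and we put $\zeta(\chi)=\min_i\zeta_i$. Thus $\zeta(\chi)=1$ exactly when all poles are real.

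A *real system with denominator $\chi$* is a transfer function $G=N/\chi$, where $N$ is a real polynomial of degree less than $n$. Cancellation is allowed. If $g$ is the impulse response, the Hankel operator is

$$
(\mathbf Hv)(t)=\int_0^\infty g(t+t')\,v(t')\,dt',\qquad v\in L^2(0,\infty).
$$

It is self-adjoint, and its range lies in the $n$-dimensional solution space of $\chi(d/dt)v=0$. Its $n$ largest singular values are the Hankel singular values of $G$.

A *profile* is a list $\sigma=(\sigma_1\ge\dots\ge\sigma_n\ge0)$. We write $\mathcal S(\chi)$ for the set of profiles that occur as the Hankel singular values of a real system with denominator $\chi$. The *relative gap* of two nonnegative numbers is

$$
\delta(x,y)=\frac{|x-y|}{x+y},\qquad \delta(0,0)=0.
$$

We use two standard facts [6]. First, Hankel singular values are unchanged by the bilinear transform, by rescaling time, and by changing $\mathbf D$. Second, if $\mathbf A$ is stable and $\Sigma=\operatorname{diag}(\sigma)$ satisfies

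$$
\mathbf A\Sigma+\Sigma\mathbf A^\top=-\mathbf B\mathbf B^\top,\qquad \mathbf A^\top\Sigma+\Sigma\mathbf A=-\mathbf C^\top\mathbf C, \tag{2}
$$

then the system has Hankel singular values $\sigma$.

The transfer function of a HOPE system is $\sum_j\mathbf h_j\big((1-s)/(1+s)\big)^{j+1}$. Hence the singular values of the real matrices (1) form exactly the set $\mathcal S\big((s+1)^n\big)$.

## 3 Missing Profiles: Hankel Singular Values under Oscillatory Poles

We start with two states. With the denominator $s^2+2s+1$, a real system can have any two Hankel singular values. With the denominator $s^2+s+1$, every real system has $\sigma_1\le3\sigma_2$. Both claims follow from the results below. The second restriction disappears if complex numerators are allowed. This suggests our question:

> *Which profiles can a real system attain once its poles are fixed, and which sets of poles attain them all?*

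We begin with the obstructions.

### 3.1 Light Damping Pushes Singular Values Together

**Theorem 1.**

(a) If $\sigma\in\mathcal S(\chi)$ and $\sigma_n>0$, then

$$
\prod_{i=1}^n\zeta_i\ \ge\ \prod_{\substack{i<j\\ j-i\text{ odd}}}\delta(\sigma_i,\sigma_j)^2 .
$$

(b) For every $\sigma_1>\dots>\sigma_n>0$, there is a denominator $\chi$ with $\sigma\in\mathcal S(\chi)$ for which equality holds.

The proof is in Appendix B. The right side tends to $1$ as the singular values separate, so a single non-real pole excludes all sufficiently steep positive profiles.

More quantitatively, suppose that $\sigma_j/\sigma_{j+1}\ge e^\kappa$ for all $j$, with $\kappa>0$. Then Theorem 1 gives

$$
\sum_{i=1}^n\ln\frac1{\zeta_i}\ \le\ 2n\sum_{d\ge1}\ln\coth\frac{d\kappa}{2}\ \le\ \frac{2n}{\kappa}\int_0^\infty\ln\coth\frac t2\,dt=\frac{\pi^2n}{2\kappa}. \tag{3}
$$

### 3.2 Only Paired Profiles Survive Every Choice of Poles

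**Theorem 2.** Let $n\ge2$, and let $\sigma$ be a profile.

(a) Let $0<\zeta<1$. If $\sigma\in\mathcal S(\chi)$ for every $\chi$ with $\zeta(\chi)=\zeta$, then the entries of $\sigma$ contain $\lfloor n/2\rfloor$ disjoint pairs, each with relative gap at most $\zeta$.

(b) We have $\sigma\in\mathcal S(\chi)$ for every denominator $\chi$ of degree $n$ if and only if at most one value occurs in $\sigma$ an odd number of times.

The proof is in Appendix C. Part (a) is a version of the classical pairing of lightly damped modes. Part (b) says that exact pairing removes every obstruction.

## 4 HOPE Attains Every Profile

Our main result is the following existence theorem.

**Theorem 3.** Let $\chi$ be any denominator of degree $n$. Every profile with

$$
\delta(\sigma_1,\sigma_n)\le\zeta(\chi)
$$

belongs to $\mathcal S(\chi)$.

The proof is in Appendix D. The threshold cannot be raised for any even $n$ and any $0<\zeta<1$. Indeed, if $\delta(\sigma_1,\sigma_n)>\zeta$, then by Theorem 2(a) some $\chi$ with $\zeta(\chi)=\zeta$ misses the profile $(\sigma_1,\sigma_n,\dots,\sigma_n)$.

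**Consequence I: Exactly the Real Poles Are Universal.** Relative gaps never exceed $1$, so the hypothesis of Theorem 3 always holds when the poles are real. Theorem 1(a) supplies the converse.

**Corollary 1.** The set $\mathcal S(\chi)$ contains every profile if and only if all roots of $\chi$ are real.

**Consequence II: HOPE Loses No Profile.** Take $\chi=(s+1)^n$. Reversing the rows of (1) gives a lower triangular Toeplitz matrix.

**Corollary 2.** For every $\sigma_1\ge\dots\ge\sigma_n\ge0$, there is an $\mathbf h\in\mathbb R^n$ for which the matrix (1) has singular values $\sigma$. Equivalently, every such list is the list of singular values of a real triangular Toeplitz matrix.

Since $\mathbf h$ is a column of (1), it satisfies $\|\mathbf h\|_2\le\sigma_1$. No profile requires large HOPE parameters.

**Consequence III: Nearly Flat Profiles Give Landau's Theorem.** Let $\Theta$ be a Blaschke product of degree $n$ with real coefficients. Let $\mathbf S$ be the compression of multiplication by $z$ to the model space $H^2\ominus\Theta H^2$. In an orthonormal basis of functions with real coefficients, $\mathbf S$ is a real matrix.

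**Corollary 3.** Every list of $n$ real numbers is the spectrum of $q(\mathbf S)+q(\mathbf S)^\top$ for some real polynomial $q$.

The proof is in Appendix E. For $\Theta=z^n$, these matrices are the real symmetric Toeplitz matrices, and the statement is Landau's theorem [10]. Here $\Theta$ may also have non-real zeros.

## 5 Examples and Discussions

**Example I: Small HOPE Systems.** For $n=2$, take $\mathbf h=(\sigma_1-\sigma_2,\sqrt{\sigma_1\sigma_2})$. For $n=3$ and $c=(\sigma_1\sigma_2\sigma_3)^{1/3}>0$, take

$$
\mathbf h=\Big(\sigma_1-\sigma_2+\sigma_3-c,\ \ \sqrt{(\sigma_1-c)(\sigma_2+c)(c-\sigma_3)/c},\ \ c\Big).
$$

The eigenvalues of (1) are then $\sigma_1,-\sigma_2,\sigma_3$. For instance, $\mathbf h=(1,2,2)$ gives $4,-2,1$. The proof of Theorem 3 uses the same alternation of signs.

**Example II: Frozen Oscillatory Poles.** Take the poles $-\frac12\pm\mathrm i\pi k$ for $1\le k\le n/2$, as in the S4D-Lin initialization [7]. The $k$th pair has damping ratio below $1/(2\pi k)$, so the left side of (3) is at least $n\ln n$. Every real system of rank $n$ with these poles therefore has

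$$
\min_j\ \sigma_j/\sigma_{j+1}\le\exp\!\big(\pi^2/(2\ln n)\big).
$$

For fixed $0<\rho<1$ and large $n$, these poles miss the profile $(1,\rho,\dots,\rho^{n-1})$, while HOPE attains it.

**Limitations.** Our existence proofs use degree theory and do not give an algorithm with a complexity bound. For non-real poles, our results determine $\mathcal S(\chi)$ when $n=2$, but they give only inner and outer bounds for larger $n$. We do not know whether the pairing condition in Theorem 2(a) is also sufficient.

## 6 Conclusion

Fixing the poles of a real LTI system leaves its Hankel singular values unrestricted exactly when the poles are real. HOPE therefore attains every profile with only $n$ real Markov parameters. For oscillatory poles, the damping ratios give both a guaranteed range of attainable profiles and a sharp limit on how far the singular values can separate.

# Appendix

Appendix A collects the tools shared by the proofs. Appendices B, C and D prove Theorems 1, 2 and 3, and Appendix E proves Corollary 3.

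We use the standard theory of degree. A smooth proper map between open subsets of $\mathbb R^d$, with connected target, has an integer degree. It is the signed number of preimages of any regular value. If it is nonzero, the map is onto.

## A More Background on Real Hankel Operators

### A.1 Limits and eigenfunctions

**Lemma 1.** Suppose that denominators $\chi_\nu$ converge to a denominator $\chi$, and that profiles $\sigma^\nu\in\mathcal S(\chi_\nu)$ converge to $\sigma$. Then $\sigma\in\mathcal S(\chi)$.

*Proof.* The squared Hilbert–Schmidt norm of $\mathbf H$ is $\int_0^\infty t\,g(t)^2\,dt$. Hence $\mathbf H$ depends continuously on $(N,\chi)$ in this norm. It is linear and injective in $N$, so the numerators $N_\nu$ are bounded. Any limit point of them realizes $\sigma$. ∎

Let $\mathbf Hv=\lambda v$, with $v$ real and $\lambda\ne0$. Evaluating at $t=0$, and separately differentiating and integrating by parts, gives

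$$
\langle g,v\rangle=\lambda v(0),\qquad \mathbf Hv'=-\lambda v'-v(0)\,g. \tag{4}
$$

Pairing with another such eigenfunction $\tilde v$, with eigenvalue $\tilde\lambda$, gives

$$
(\lambda+\tilde\lambda)\langle v',\tilde v\rangle=-\tilde\lambda\,\tilde v(0)\,v(0). \tag{5}
$$

### A.2 Alternating polynomials

For $f(z)=\prod_{j=1}^k(z-\lambda_j)$, put $f^*(z)=\prod_{j=1}^k(z+\lambda_j)$. Call $f$ *alternating* if

$$
\lambda_j=(-1)^{j-1}\sigma_j,\qquad \sigma_1>\dots>\sigma_k>0.
$$

In that case the zeros and poles of $R=f/f^*$ interlace on the real line, and the rightmost of them is a zero. Therefore

$$
R(z)=1-\sum_{j=1}^k\frac{c_j}{z+\lambda_j},\qquad c_j>0. \tag{6}
$$

If $k\ge1$, then $R'>0$ on the real line away from the poles. For $x>0$ different from all $\sigma_j$, the sign of $R(x)$ is $(-1)^{\#\{j:\sigma_j>x\}}$.

### A.3 Residue coordinates

Suppose that the $p_i$ are distinct, and list them in *blocks*. A block is either one number $p_i=\omega>0$ or an adjacent pair

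$$
p_m=\omega e^{-\mathrm i\varphi},\qquad p_{m+1}=\omega e^{\mathrm i\varphi},\qquad 0<\varphi<\pi/2.
$$

We call $\omega$ the frequency of the block. Write $G(s)=\sum_i r_i/(s+p_i)$ with $r_i=2p_iu_i$. The real systems form the space $V\cong\mathbb R^n$ of vectors $u$ that are real on single blocks and conjugate on pairs.

With $\hat v$ denoting the Laplace transform, we have

$$
(\mathbf Hv)(t)=\sum_i r_i\,\hat v(p_i)\,e^{-p_it}. \tag{7}
$$

So $\mathbf H$ acts on the span of the $e^{-p_it}$ by the matrix $\mathbf X=[r_i/(p_i+p_j)]$. Cauchy's determinant formula gives

$$
\tau(u):=\det(\mathbf I+\mathbf X)=\sum_{S\subseteq\{1,\dots,n\}}\ \prod_{i\in S}u_i\prod_{\substack{i<j\\ i,j\in S}}\kappa_{ij},\qquad \kappa_{ij}=\Big(\frac{p_i-p_j}{p_i+p_j}\Big)^2. \tag{8}
$$

The characteristic polynomial of $\mathbf X$ is $f(z)=z^n\tau(-u/z)$. The next argument is standard for multiplicative inverse eigenvalue problems [4].

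**Lemma 2.** Define $f$ by the sum in (8), with arbitrary nonzero numbers $\kappa_{ij}$. The map $u\mapsto f$ has finite fibers in $\mathbb C^n$. If the $\kappa_{ij}$ stay in a compact subset of $\mathbb C\setminus\{0\}$ and the coefficients of $f$ stay bounded, then $u$ stays bounded.

*Proof.* The coefficient $e_k(u)$ of $z^{n-k}$ is homogeneous of degree $k$. If $u$ has exactly $k\ge1$ nonzero entries, then $e_k(u)$ consists of a single nonzero term. By compactness, $\sum_{k\ge1}|e_k(u)|^{1/k}\ge c\|u\|$ with a uniform $c>0$. Each fiber is thus a compact complex affine variety, hence finite. ∎

### A.4 Widely separated frequencies

Fix the block types and angles, and give the $l$th block the frequency $\varepsilon^{-l}$. As $\varepsilon\to0$, we have $\kappa_{ij}\to1$ for indices in different blocks. Within a pair, $\kappa_{m,m+1}=-\tan^2\varphi$.

Hence $f$ extends smoothly to $\varepsilon=0$. There it is a product $f=\prod_l b_l$ with one factor for each block:

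$$
b_l(z)=z-u_i\qquad\text{or}\qquad b_l(z)=z^2-2(\operatorname{Re}u_m)z-|u_m|^2\tan^2\varphi. \tag{9}
$$

The quadratic has zeros $\lambda,\lambda'$ exactly when

$$
\operatorname{Re}u_m=(\lambda+\lambda')/2,\qquad |u_m|^2=-\lambda\lambda'\cot^2\varphi.
$$

For real $\lambda,\lambda'$, these equations are solvable exactly when

$$
\lambda\lambda'\le0\qquad\text{and}\qquad\delta(|\lambda|,|\lambda'|)\le\cos\varphi. \tag{10}
$$

If both inequalities are strict, there are exactly two solutions. They are non-real and conjugate, and the map $u_m\mapsto b_l$ has an invertible real derivative at each of them.

## B Proof of Theorem 1

*Proof of (a).* If two singular values coincide, the right side is zero. So assume that they are distinct. Let $v_j$ be real orthonormal eigenfunctions with eigenvalues $\lambda_j=s_j\sigma_j$, where $s_j=\pm1$. They span the solution space of $\chi(d/dt)v=0$, on which $-d/dt$ has the eigenvalues $p_i$.

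By (5), the matrix of $-d/dt$ has entries $\lambda_iv_i(0)v_j(0)/(\lambda_i+\lambda_j)$. It is diagonally similar to

$$
\mathbf M=\Big[\frac{s_i\gamma_i\gamma_j}{\lambda_i+\lambda_j}\Big],\qquad \gamma_i=\sqrt{\sigma_i}\,v_i(0). \tag{11}
$$

Since $\det\mathbf M=\prod_i|p_i|\ne0$, no $\gamma_i$ vanishes.

The symmetric part $\mathbf K$ of $\mathbf M$ has entry $\gamma_i\gamma_j/(\sigma_i+\sigma_j)$ when $s_i=s_j$, and entry $0$ otherwise. It is therefore positive definite. In a Schur basis of $\mathbf M$, the diagonal entries of $\mathbf K$ are $\operatorname{Re}p_i$. Hadamard's inequality and Cauchy's formula give

$$
\prod_i\zeta_i\ \ge\ \frac{\det\mathbf K}{\det\mathbf M}=\prod_{\substack{i<j\\ s_i\ne s_j}}\delta(\sigma_i,\sigma_j)^2, \tag{12}
$$

with equality if $\mathbf M$ is normal.

It remains to show that alternating signs minimize the last product. Put $t_i=\ln\sigma_i$ and $\ell(t)=\ln\coth(t/2)$. Then $-\ln\delta(\sigma_i,\sigma_j)=\ell(|t_i-t_j|)$. Also $\ell''>0$ and $\ell(t)=\int_0^\infty(r-t)_+\,\ell''(r)\,dr$.

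Let $n_\pm(x,r)$ count the indices with $t_i\in[x,x+r]$ and $s_i=\pm1$. Then

$$
\sum_{\substack{i<j\\ s_i\ne s_j}}\ell(|t_i-t_j|)=\int_0^\infty\!\!\int_{\mathbb R}n_+(x,r)\,n_-(x,r)\,dx\ \ell''(r)\,dr.
$$

The sum $n_++n_-$ does not depend on the signs. Alternating signs give $|n_+-n_-|\le1$ in every window, so they maximize the integrand everywhere. ∎

*Proof of (b).* Take $s_j=(-1)^{j-1}$, and define $\mathbf M$ by (11) with $\gamma_j=\sqrt{c_j}$, where $c_j$ comes from (6). For $i\ne k$,

$$
\sum_j\frac{c_j}{(\lambda_i+\lambda_j)(\lambda_k+\lambda_j)}=\frac{R(\lambda_i)-R(\lambda_k)}{\lambda_i-\lambda_k}=0.
$$

For $i=k$, the sum is $R'(\lambda_i)$. This equals $1/c_i$, because $R(z)R(-z)=1$. Thus $\mathbf M$ is orthogonal.

Put $\mathbf A=-\mathbf M$, $\mathbf B=(s_i\gamma_i)_i$ and $\mathbf C=\gamma^\top$. The matrix $\mathbf A$ is stable because $\mathbf K$ is positive definite, and (2) holds entry by entry. So this real system has profile $\sigma$. Since $\mathbf M$ is normal, equality holds in (12). ∎

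## C Proof of Theorem 2

*Proof of (a).* Use the denominators of Section A.4, with $\lfloor n/2\rfloor$ pairs of angle $\arccos\zeta$ and one single block if $n$ is odd. For each small $\varepsilon>0$, choose a system with profile $\sigma$. By Lemma 2, its coordinates $u$ converge along a sequence $\varepsilon\to0$. The limiting polynomial has real zeros with moduli $\sigma_j$, and it factors as in (9). By (10), its quadratic factors give the required pairs. ∎

*Proof of (b).* Necessity follows from (a) by taking $\zeta$ smaller than every nonzero relative gap in $\sigma$.

For sufficiency, put $m=\lfloor n/2\rfloor$ and $m'=\lceil n/2\rceil$. By Lemma 1, we may assume that $\sigma$ consists of distinct positive values $d_1,\dots,d_{m'}$, of which the first $m$ occur twice. We use a case of the balanced canonical form [12].

Let $x\in(0,\infty)^{m'}$ and $y\in(0,\infty)^m$. Put $\mathbf K_{ij}=\sqrt{x_ix_j}/(d_i+d_j)$, and let $\mathbf W$ be the $m'\times m$ diagonal matrix with entries $\sqrt{y_j}$. Define

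$$
\mathbf A=\begin{bmatrix}-\mathbf K&\mathbf W\\-\mathbf W^\top&0\end{bmatrix},\qquad \mathbf B=\mathbf C^\top=\begin{bmatrix}\sqrt x\\0\end{bmatrix}.
$$

The matrix $\mathbf K$ is positive definite. So an eigenvector of $\mathbf A$ whose eigenvalue has nonnegative real part must have zero first component. Its second component then lies in $\ker\mathbf W=\{0\}$. Hence $\mathbf A$ is stable. Equations (2) hold with $\Sigma=\operatorname{diag}(d_1,\dots,d_{m'},d_1,\dots,d_m)$.

It suffices to show that $\Psi(x,y)=\det(s\mathbf I-\mathbf A)$ maps the open orthant onto the set of denominators. That set is open and connected in $\mathbb R^n$. With $y_{m'}=0$ if $n$ is odd,

$$
\Psi(x,y)=s^m\det\Big(\operatorname{diag}(s+y_j/s)+\Big[\frac{x_i}{d_i+d_j}\Big]\Big).
$$

This is a polynomial in $(x,y)$.

*The map is proper.* On the closed orthant, the coefficient of $s^{n-1}$ is $\sum_jx_j/(2d_j)$, and the coefficient of $s^{n-2}$ is at least $\sum_jy_j$. Thus bounded sets have bounded preimages. If some coordinate of $(x,y)$ vanishes, then $\mathbf A$ has an eigenvalue on the imaginary axis. So no boundary point maps to a denominator.

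*Its degree is nonzero.* Near $\chi_0=s^{m'-m}\prod_{j=1}^m(s^2+j)$, the factorization

$$
(s+\alpha_{m'})^{m'-m}\prod_{j=1}^m(s^2+\alpha_js+\beta_j)
$$

gives local coordinates on the real monic polynomials. The preimages of $\chi_0$ in the closed orthant are the $m!$ points with $x=0$ and $y$ a permutation of $(1,\dots,m)$. Near each of them, after permuting the pairs $(\alpha_j,\beta_j)$, the map is

$$
\alpha_j=x_j/(2d_j)+O(|x|^2),\qquad \beta_j=y_j+O(|x|^2).
$$

Permuting pairs of coordinates preserves orientation. For small $\eta>0$, consider the denominator with all $\alpha_j=\eta$ and $\beta_j=j$. By boundedness, all its preimages lie near these $m!$ points. There is exactly one near each, it lies in the open orthant, and all the Jacobians have the same sign. The degree is $\pm m!$, so $\Psi$ is onto. ∎

## D Proof of Theorem 3

The proof has three steps.

1. We remove the poles one at a time and relate the resulting characteristic polynomials.
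2. We define regular systems by the positions of the zeros of these polynomials. We show that regularity is preserved under limits outside a set of codimension two.
3. We show that exactly one regular system has a given profile when the frequencies are widely separated.

A degree argument then finishes the proof.

Order the $J$ blocks of $\chi$ by frequency. Fix their types and angles, and put $\zeta=\zeta(\chi)$. We let the frequencies and the profile vary in the convex open set

$$
U=\{(\omega,\sigma):\ 0<\omega_1<\dots<\omega_J,\ \ \sigma_1>\dots>\sigma_n>0,\ \ \delta(\sigma_1,\sigma_n)<\zeta\}.
$$

The data of the theorem lie in the closure of $U$. By Lemma 1, it suffices to realize a dense subset of $U$.

Let $M$ be the set of pairs $(\omega,u)$, with $u\in V$, for which $f$ is alternating and its profile satisfies $(\omega,\sigma)\in U$. It is open in $\mathbb R^J\times V$. The map

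$$
F:M\to U,\qquad F(\omega,u)=(\omega,\sigma),
$$

is smooth and semialgebraic. It is proper by Lemma 2.

### D.1 Removing the poles

Put $\theta_a(s)=(a-s)/(a+s)$. Write $u^a=(u_i\theta_a(p_i))_i$ and $u^{ab}=(u^a)^b$. The following is a form of Hirota's identity for soliton determinants [8]. We include a proof.

**Lemma 3.** For $a,b$ in the open right half-plane and $u\in\mathbb C^n$,

$$
a\,\tau(u)\,\tau(-u^{ab})+b\,\tau(-u)\,\tau(u^{ab})=(a+b)\,\tau(u^a)\,\tau(-u^b).
$$

*Proof.* By continuity, assume that $a,b,p_1,\dots,p_n$ are distinct. Note that $\theta_{-a}=1/\theta_a$ and $\kappa_{ij}=\theta_{p_i}(p_j)^2$. By (8), the function $z\mapsto\tau(u^z)$ has at most a simple pole at each $-p_i$, with residue $-2p_iu_i\,\tau(u^{p_i})$.

Put $w=-u^{ab}$ and consider

$$
\frac{\tau(u^z)\,\tau(w^{-z})}{z(a-z)(b-z)}.
$$

Its residues at $p_i$ and $-p_i$ add up to

$$
2\tau(u^{p_i})\tau(w^{p_i})\Big(\frac{w_i}{(a-p_i)(b-p_i)}+\frac{u_i}{(a+p_i)(b+p_i)}\Big)=0.
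$$

The function is $O(|z|^{-3})$ at infinity, so its residues at $0,a,b$ also add up to zero. Since $u^0=-u$, this says

$$
(a-b)\,\tau(-u)\tau(u^{ab})=a\,\tau(-u^a)\tau(u^b)-b\,\tau(u^a)\tau(-u^b).
$$

Multiply this equation by $b$, add $a$ times the same equation for $-u$, and divide by $a-b$. ∎

Define $u^{(n)}=u$ and $u^{(k-1)}=(u^{(k)})^{p_k}$. Only the first $k$ entries of $u^{(k)}$ can be nonzero, so

$$
f_k(z)=z^k\,\tau(-u^{(k)}/z)
$$

is a monic polynomial of degree $k$. We have $f_n=f$ and $f_0=1$. On $M$ every $u_i$ is nonzero, so $f_k(0)\ne0$ for all $k$.

Apply Lemma 3 to $-u^{(k+1)}/z$, with $a=p_{k+1}$ and $b=p_k$. For $1\le k<n$, we get

$$
p_{k+1}\,f_{k+1}f_{k-1}^*+p_k\,f_{k+1}^*f_{k-1}=(p_k+p_{k+1})\,f_k\,\tilde f_k^{\,*}. \tag{13}
$$

Here $\tilde f_k$ is defined like $f_k$, with $(u^{(k+1)})^{p_k}$ in place of $u^{(k)}$.

We call the index $k$ a *level*. Level $m$ is a *middle level* if $p_m,p_{m+1}$ form a block. All other levels, including $0$ and $n$, are *real levels*.

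At a middle level, $\tilde f_m$ is the polynomial $\bar f_m$ with conjugated coefficients. So (13) becomes

$$
\Phi_m:=e^{\mathrm i\varphi}Q_m+e^{-\mathrm i\varphi}P_m=2\cos\varphi\ f_m\bar f_m^{\,*}, \tag{14}
$$

where $P_m=f_{m+1}^*f_{m-1}$ and $Q_m=f_{m+1}f_{m-1}^*$ are real polynomials. The zeros of $\Phi_m$ are the zeros $\mu$ of $f_m$ and their reflections $-\bar\mu$. Since $e^{\pm\mathrm i\varphi}$ are linearly independent over $\mathbb R$, a real zero of $\Phi_m$ is a zero of both $P_m$ and $Q_m$, of at least the same order.

At a real level, $u^{(k)}$ defines a real system with Hankel operator $\mathbf H_k$. Its nonzero eigenvalues are the zeros of $f_k$. Denote their moduli by $\sigma_{k,1}\ge\dots\ge\sigma_{k,k}$.

Let $k-d$ be the next lower real level, so $d\in\{1,2\}$. Let $\mathbf T$ be the operator that multiplies Laplace transforms by $\prod_{k-d<i\le k}\theta_{p_i}$. It is an isometry of $L^2(0,\infty)$. Its range has codimension $d$ and consists of the $v$ for which $\hat v$ vanishes at these $p_i$.

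By (7) and self-adjointness,

$$
\mathbf H_{k-d}=\mathbf H_k\mathbf T=\mathbf T^*\mathbf H_k. \tag{15}
$$

Thus $\mathbf H_k^2-\mathbf H_{k-d}^2=\mathbf H_k(\mathbf I-\mathbf T\mathbf T^*)\mathbf H_k$ is positive semidefinite and has rank at most $d$. Weyl's inequalities give

$$
\sigma_{k,j}\ \ge\ \sigma_{k-d,j}\ \ge\ \sigma_{k,j+d}. \tag{16}
$$

In particular, every $\sigma_{k,j}$ lies in $[\sigma_n,\sigma_1]$.

### D.2 Limits of regular systems

Call a point of $M$ *regular* if both of the following hold:

- $f_k$ is alternating at every real level $k$.
- Every zero $\mu$ of $f_m$ satisfies $\operatorname{Im}(\mu^2)>0$ at every middle level $m$.

The regular points form an open set $\Omega\subseteq M$. At a regular point, the zeros of $f_m$ are exactly the zeros $\mu$ of $\Phi_m$ with $\operatorname{Im}(\mu^2)>0$.

Let $Z\subseteq M$ be the set where $\sigma_{k,j}=\sigma_{k,j+2}$ for some real level $k$ and some $j$. For $x>0$, say that level $k$ is *$x$-paired* if $f_k(x)=f_k(-x)=0$.

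**Lemma 4.** The set $Z$ is closed in $M$, semialgebraic, and of codimension at least two.

*Proof.* Only the codimension needs an argument. Fix $\omega$ and a real level $k$. The map $u\mapsto f_k$ is a linear map onto a real space of dimension $k$, followed by a polynomial map with finite fibers (Lemma 2). The monic real-rooted polynomials of degree $k$ with three zeros of equal modulus form a set of dimension at most $k-2$. Their preimage in $V$ therefore has dimension at most $n-2$. ∎

The next lemma is related to the description of multiple singular values in [5].

**Lemma 5.** If $k$ is a real level and both levels $k$ and $k-1$ are $x$-paired, then the point lies in $Z$.

*Proof.* We may assume that $x$ and $-x$ are simple eigenvalues of $\mathbf H_k$, since otherwise the point is already in $Z$.

Let $\mathbf X$ and $r$ be the $k\times k$ matrix and the residue vector of the level $k$ system. Put $\mathbf P=\operatorname{diag}(p_1,\dots,p_k)$ and $a=p_k$. Since $\mathbf P\mathbf X+\mathbf X\mathbf P=r\mathbf 1^\top$, the matrix $\theta_a(\mathbf P)\mathbf X$ is similar to $\mathbf X-r\mathbf 1^\top(a+\mathbf P)^{-1}$. Its characteristic polynomial is $zf_{k-1}(z)$. Hence

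$$
\frac{zf_{k-1}(z)}{f_k(z)}=1+\mathbf 1^\top(a+\mathbf P)^{-1}(z-\mathbf X)^{-1}r=1+\sum_j\frac{\lambda_jv_j(0)\hat v_j(a)}{z-\lambda_j}.
$$

Here $(\lambda_j,v_j)$ are the real orthonormal eigenpairs of $\mathbf H_k$ with $\lambda_j\neq0$. For the last equality, note that $r$ represents the impulse response and that $\mathbf 1^\top(a+\mathbf P)^{-1}$ represents $v\mapsto\hat v(a)$, and use (4).

Let $v,w$ be the eigenfunctions for $\pm x$. Since $f_{k-1}(\pm x)=0$, the formula gives

$$
v(0)\hat v(a)=w(0)\hat w(a)=0.
$$

By (5), $v(0)w(0)=0$. Name the two functions so that $v(0)=0$. Then (4) gives $v'=cw$ with $c\ne0$. If also $w(0)=0$, then $w'$ is a multiple of $v$, and uniqueness for linear differential equations forces $v=0$. So $w(0)\ne0$.

It follows that $\hat w(a)=0$, and then $a\hat v(a)=c\hat w(a)=0$. Both functions are real, so their transforms also vanish at $\bar a$. Therefore $E=\operatorname{span}(v,w)$ lies in the range of $\mathbf T$.

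By (15), $\mathbf H_{k-d}^2$ acts as $x^2$ on both $E$ and $\mathbf T^*E$. Both spaces have dimension two. If they were equal, then $\mathbf TE=E$, and $\mathbf T$ would have an eigenvector. This is impossible for multiplication by a nonconstant analytic function. So $x$ is a singular value of $\mathbf H_{k-d}$ of multiplicity at least three. ∎

**Lemma 6.** If no level is $x$-paired for any $x>0$, then no middle level has a real zero.

*Proof.* Suppose that a middle level $m$ has a zero in $\{\pm x\}$. Both $P_m$ and $Q_m$ vanish there. Since level $m+1$ is not $x$-paired, $f_{m-1}$ has a zero in $\{\pm x\}$.

Now suppose that $k\ge1$ and that $f_{k+1}$ and $f_k$ both have a zero in $\{\pm x\}$. Evaluate (13) at that zero of $f_k$. Exactly one of $f_{k+1}$ and $f_{k+1}^*$ vanishes there, so $f_{k-1}$ has a zero in $\{\pm x\}$. Descending in this way, we find a zero of $f_0=1$, a contradiction. ∎

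At a middle level there is no interlacing, and we need a substitute. Suppose that $f_{m+1}$ and $f_{m-1}$ are alternating and that $f_m$ has no real zero. By (14), $P_m$ and $Q_m$ have no common real zero. With the conventions $\sigma_{m-1,0}=\infty$ and $\sigma_{m-1,m}=0$, define

$$
I_i=(\sigma_{m+1,i+1},\ \sigma_{m+1,i})\cap(\sigma_{m-1,i},\ \sigma_{m-1,i-1}),\qquad 1\le i\le m.
$$

These intervals are nonempty. Indeed, the inequalities (16) between levels $m+1$ and $m-1$ are strict, because an equality would give a common real zero of $f_{m+1}$ and $f_{m-1}$.

**Lemma 7.** Consider a sequence of such points along which $f_{m+1}$ and $f_{m-1}$ converge and $I_i$ shrinks to a point $x>0$. Then there are zeros $\mu$ of $\Phi_m$ that converge to $(-1)^{i-1}x$ and eventually satisfy $\operatorname{Im}(\mu^2)>0$.

*Proof.* Put $R_k=f_k/f_k^*$ and $\rho=-P_m/Q_m=-R_{m-1}/R_{m+1}$. On $I_i$, the function $R_{m+1}$ has sign $(-1)^i$ and $R_{m-1}$ has sign $(-1)^{i-1}$. So $\rho>0$ there. By (6),

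$$
\rho'/\rho=R_{m-1}'/R_{m-1}-R_{m+1}'/R_{m+1}
$$

has sign $(-1)^{i-1}$. At each endpoint of $I_i$, exactly one of $P_m$ and $Q_m$ vanishes. Hence $\rho$ maps $I_i$ onto $(0,\infty)$.

Write the limits of $P_m$ and $Q_m$ as $(z-x)^eP$ and $(z-x)^eQ$, where the real numbers $P(x)$ and $Q(x)$ are not both zero. Choose $t>0$ with $P(x)+tQ(x)\ne0$. Let $w$ run along the segment from $t$ to $e^{2\mathrm i\varphi}$. Except at its start, this segment lies in the open upper half-plane. So $P(x)+wQ(x)\ne0$ throughout.

Fix any sufficiently small circle around $x$. For all late terms of the sequence, $I_i$ lies inside the circle, and none of the polynomials $P_m+wQ_m$ vanishes on it.

The leading coefficient $1+w$ is nonzero. We can therefore follow a zero $\nu(w)$ of $P_m+wQ_m$ continuously, starting from the point of $I_i$ where $\rho=t$. It stays inside the circle. For $w\ne t$ it is not real, since $P_m$ and $Q_m$ have no common real zero. Near the start, its imaginary part has the sign of $\rho'$, so it keeps this sign.

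At $w=e^{2\mathrm i\varphi}$ we obtain a zero $\nu$ of $\Phi_m$ inside the circle, with $(-1)^{i-1}\operatorname{Im}\nu>0$. Take $\mu=\nu$ for odd $i$, and $\mu=-\bar\nu$ for even $i$. The circle can be taken arbitrarily small. ∎

**Lemma 8.** A point of $M\setminus Z$ that is a limit of regular points is regular.

*Proof.* At the limit, a real level $k$ has the zeros $(-1)^{j-1}\sigma_{k,j}$. They are simple, because the point is not in $Z$. At a middle level, every zero satisfies $\operatorname{Im}(\mu^2)\ge0$.

*No middle level is paired.* If a middle level $m$ is $x$-paired, then $\Phi_m$ has a zero of order at least two at $x$. So do $P_m$ and $Q_m$. The zeros of $f_{m-1}$ are simple, so level $m+1$ is $x$-paired. This contradicts Lemma 5. Using Lemma 5 again, we see that no two consecutive levels are $x$-paired.

*No real level is paired.* Suppose that $\sigma_{k,j}=\sigma_{k,j+1}=x$. Then $2\le k<n$. Put $\lambda=(-1)^jx$. We claim that

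$$
f_{k+1}(\lambda)=0\qquad\text{and}\qquad f_{k-1}(-\lambda)=0.
$$

If level $k+1$ is real, then (16) gives $\sigma_{k+1,j+1}=x$. If it is a middle level, apply Lemma 7 with $m=k+1$ and $i=j+1$. Similarly, if level $k-1$ is real, then (16) gives $\sigma_{k-1,j}=x$. If it is a middle level, apply Lemma 7 with $m=k-1$ and $i=j$. This proves the claim.

Evaluating (13) at $\lambda$ now gives $f_{k+1}(-\lambda)f_{k-1}(\lambda)=0$. So a neighbor of level $k$ is also $x$-paired, a contradiction.

It follows that all real levels are alternating. By Lemma 6, no middle level has a real zero.

*No middle level has an imaginary zero.* For real $y\ne0$ and a real level $k$, we have $R_k(\mathrm iy)=e^{2\mathrm i\psi_k(y)}$, where

$$
\psi_k(y)=\sum_{j=1}^k(-1)^{j-1}\arctan(\sigma_{k,j}/y).
$$

If $\Phi_m(\mathrm iy)=0$, then $\psi_{m+1}(y)-\psi_{m-1}(y)\equiv\pi/2-\varphi\pmod\pi$. Hence

$$
|\psi_{m+1}(y)-\psi_{m-1}(y)|\ge\pi/2-\varphi. \tag{17}
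$$

The left side is even in $y$, so take $y>0$. Put $\alpha=\arctan(\sigma_n/y)$ and $\beta=\arctan(\sigma_1/y)$. An alternating sum of decreasing numbers in $[\alpha,\beta]$ lies in $[0,\beta-\alpha]$ if it has an even number of terms. It lies in $[\alpha,\beta]$ if it has an odd number. Since $m+1$ and $m-1$ have the same parity, the left side of (17) is at most

$$
\beta-\alpha\le\arctan\frac{\sigma_1-\sigma_n}{2\sqrt{\sigma_1\sigma_n}}=\arcsin\delta(\sigma_1,\sigma_n)<\arcsin\zeta\le\frac\pi2-\varphi.
$$

This contradicts (17). Every zero at a middle level therefore has $\operatorname{Im}(\mu^2)>0$. ∎

### D.3 Counting regular systems

**Lemma 9.** Fix $\sigma_1>\dots>\sigma_n>0$ with $\delta(\sigma_1,\sigma_n)<\zeta$, and put $\omega_l=\varepsilon^{-l}$. For small $\varepsilon>0$, the point $(\omega,\sigma)$ is not a critical value of $F$, it lies outside $F(Z)$, and it has exactly one preimage in $\Omega$.

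*Proof.* Put $\lambda_j=(-1)^{j-1}\sigma_j$. We first solve $f_n=\prod_j(z-\lambda_j)$ at $\varepsilon=0$. By Section A.4, a solution distributes the $\lambda_j$ among the blocks, with opposite signs in each pair. It then chooses one of two conjugate values of $u_m$ for each pair.

The factors (9) are pairwise coprime, and the inequalities (10) are strict. So $u\mapsto f_n$ has an invertible derivative at each of these finitely many solutions. Each one continues to a branch of nondegenerate solutions for small $\varepsilon$. By Lemma 2, there are no other solutions for small $\varepsilon$.

If $p_i$ lies in an earlier block than $p_j$, then $\theta_{p_j}(p_i)\to1$. At $\varepsilon=0$, a real level $f_k$ is therefore the product of the factors (9) for the blocks up to $k$. Its zeros have distinct moduli, so no branch meets $Z$ for small $\varepsilon$. At a middle level, the limit is

$$
f_m=(z-\mu_m)f_{m-1},\qquad \mu_m=\mathrm i\,u_m\tan\varphi. \tag{18}
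$$

Both $\operatorname{Re}u_m$ and $\operatorname{Im}u_m$ are nonzero. Hence $\mu_m$ lies on neither axis, and exactly one of the two choices of $u_m$ has $\operatorname{Im}(\mu_m^2)>0$.

Call a branch *ordered* if it distributes $\lambda_1,\dots,\lambda_n$ among the blocks in order and has $\operatorname{Im}(\mu_m^2)>0$ for every pair. There is exactly one ordered branch.

*No other branch is regular.* Suppose that a branch is regular along a sequence $\varepsilon\to0$. Then its real levels at $\varepsilon=0$ are alternating. Assume, by downward induction, that the real level $k$ has the zeros $\lambda_1,\dots,\lambda_k$. Let $j$ be the smallest index assigned to the block ending at $k$.

If $j<k$ and $\lambda_{j+1}$ is not assigned to that block, then $\lambda_{j+1}$ occupies position $j$ at the next real level, where it has the wrong sign. So a single block receives $\lambda_k$, and a pair receives $\lambda_j$ and $\lambda_{j+1}$.

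For a pair, write $k=m+1$ and suppose that $j<m$. Then $I_m\subseteq(\sigma_{m+1,m+1},\sigma_{m-1,m-1})$ shrinks to $\sigma_{m+1}$. By Lemma 7, $f_m(-\lambda_{m+1})=0$ at $\varepsilon=0$. This contradicts (18), whose real zeros are among the $\lambda_i$. So $j=m$.

The distribution is therefore in order. Regularity also forces $\operatorname{Im}(\mu_m^2)>0$ for every pair.

*The ordered branch is regular.* For small $\varepsilon$, its real levels are alternating, and by (18) no level is paired. By Lemma 6, no middle level has a real zero, so Lemma 7 is available.

Fix a middle level $m$. The zero of $f_m$ near $\mu_m$ satisfies the required inequality. For $i<m$, the interval $I_i\subseteq(\sigma_{m-1,i},\sigma_{m+1,i})$ shrinks to $\sigma_i$. So $\Phi_m$ has a zero $\mu\to\lambda_i$ with $\operatorname{Im}(\mu^2)>0$. By (18), $\bar f_m^{\,*}(\lambda_i)\ne0$ at $\varepsilon=0$. Hence $\mu$ is a zero of $f_m$. This accounts for all $m$ zeros. ∎

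We can now combine the three steps.

*Proof of Theorem 3.* By Lemma 4 and the properness of $F$, the set $F(Z)$ is closed in $U$ and is semialgebraic of codimension at least two. Hence $U'=U\setminus F(Z)$ is open, connected and dense in $U$.

By Lemma 8, the set $\Omega'=\Omega\cap F^{-1}(U')$ is both open and closed in $F^{-1}(U')$. So $F:\Omega'\to U'$ is proper. By Lemma 9, its degree is $\pm1$, and it is therefore onto. Every point of $U'$ is realized by a real system, and Lemma 1 completes the proof. ∎

## E Proof of Corollary 3

*Proof.* Let $\mathcal A$ be the real algebra of polynomials in $\mathbf S$. We first recall its classical connection with Hankel operators.

Let $P_-$ be the projection onto the negative Fourier modes. The operator $v\mapsto P_-(\bar\Theta qv)$ vanishes on $\Theta H^2$, and on the model space it equals $v\mapsto\bar\Theta\,q(\mathbf S)v$. As $q$ runs over the real polynomials, $P_-(\bar\Theta q)$ runs over all real, strictly proper, discrete-time transfer functions whose poles are among the zeros of $\Theta$, counted with multiplicity. By the bilinear transform, the singular value lists of the elements of $\mathcal A$ form the set $\mathcal S(\chi)$ for some denominator $\chi$.

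Any matrix that commutes with both $\mathbf S$ and $\mathbf S^\top$ is scalar. Indeed, it commutes with the rank-one matrix $\mathbf I-\mathbf S\mathbf S^\top$. The range of that matrix is spanned by the projection of the constant $1$, which is a cyclic vector for $\mathbf S$.

Consequently, the only orthogonal elements of $\mathcal A$ are $\pm\mathbf I$, and its only skew-symmetric element is $0$. The latter gives a constant $c>0$ with

$$
\|\mathbf Y+\mathbf Y^\top\|\ge c\|\mathbf Y\|,\qquad \mathbf Y\in\mathcal A.
$$

Let $\xi_1,\dots,\xi_n$ be real. For small $\varepsilon>0$, Theorem 3 gives an element of $\mathcal A$ with singular values $1+\varepsilon\xi_j$. Along a sequence $\varepsilon\to0$, these elements converge to an orthogonal element of $\mathcal A$. After a change of sign, we may write them as $\mathbf I+\mathbf Y_\varepsilon$ with $\mathbf Y_\varepsilon\to0$.

The symmetric matrix $\mathbf Y_\varepsilon+\mathbf Y_\varepsilon^\top+\mathbf Y_\varepsilon^\top\mathbf Y_\varepsilon$ has the eigenvalues $2\varepsilon\xi_j+\varepsilon^2\xi_j^2$. Hence $c\|\mathbf Y_\varepsilon\|\le O(\varepsilon)+\|\mathbf Y_\varepsilon\|^2$, and so $\mathbf Y_\varepsilon=O(\varepsilon)$. Any limit point $\mathbf Y$ of $\mathbf Y_\varepsilon/(2\varepsilon)$ lies in $\mathcal A$, and $\mathbf Y+\mathbf Y^\top$ has the spectrum $\xi_1,\dots,\xi_n$. ∎
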